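# Thresholds for Exact Clustering with a Few Queried Labels under an Unknown Metric

Claude

*Autonomous unpublished manuscript*

The RSD of a partition is its smallest intercluster distance divided by its largest intracluster distance. Suppose that $n$ instances in $\mathbb R^d$ have a hidden partition into $k$ clusters whose RSD is at least $\gamma>1$ under an unknown Mahalanobis metric, and that the correct labels of adaptively chosen instances can be queried. We study two problems, with $k$ fixed. The first is to recover the partition exactly. A number of labels polynomial in $d$ suffices if and only if $\gamma=\Omega(d^{1/2})$ for full matrices, and if and only if $\gamma=\Omega(d^{1/4})$ for diagonal matrices. For $\gamma\ge2$, the worst-case number of labels is exponential in $d/\gamma^2$ and $d/\gamma^4$, respectively, up to polynomial factors in $d$ and a factor $O(\log\gamma)$ in the exponent. The upper bounds do not depend on $n$ and are attained in deterministic polynomial time. The second problem is to find a full matrix and some partition of all the data with RSD at least $(1-\varepsilon)\gamma>1$. For fixed $\varepsilon$, given a labeled instance of each cluster, $O(d\log d)$ labels suffice in polynomial time. Under the Exponential Time Hypothesis, deterministic polynomial-time algorithms need $\Omega(d)$.

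## 1. Introduction

A good partition has small diameter and large split, and the ratio of split to diameter (RSD) combines the two requirements [1, 2]. Data admitting a partition with RSD greater than one are called well-clusterable. Yang et al. [3] showed that such a partition is found in linear time by Gonzalez's farthest-point algorithm [4], and also by a nearest neighbor rule when every cluster has a labeled instance.

Since raw data are seldom well-clusterable, Yang et al. proposed to learn a Mahalanobis metric that maximizes the RSD of a few labeled instances, and then to cluster the rest with it. They gave one model for a full matrix and one for a diagonal matrix. Their theorems do not cover the learned metric, which may separate the labeled instances and fail on the others. They also observed that the unlabeled data play no part in their learning step. This leaves the basic question open: if some metric makes the data well-clusterable, are a few labels enough to exploit it?

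Several lines of work bear on this question. Metric learning algorithms such as [5, 6] fit the given constraints, and sampling bounds [7] control an average error. Neither controls the RSD of the whole data set, which a single instance can ruin. Ashtiani et al. [8] studied exact recovery with queries under a Euclidean margin condition. The closest work is that of Bressan et al. [9, 10], who allow each cluster its own unknown metric. Expressed through a distance ratio $\gamma\ge2$, their upper bound is $\mathrm{poly}(k,d)\,e^{O(d/\gamma)}\log n$ queries [10], and their lower bound is $e^{\Omega(d/\gamma^4)}$ [9]. These bounds place the ratio at which few labels begin to suffice somewhere between about $d^{1/4}$ and $d$. The polynomial bounds of [11] use an additional, stronger kind of query.

In this paper, we locate this ratio up to a constant factor for both models and remove the dependence on $n$. For fixed $k$, the results on exact recovery are as follows. The last two columns assume $\gamma\ge2$.

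| Model | $\mathrm{poly}(d)$ labels suffice if and only if | Lower bound | Upper bound |
|---|---|---|---|
| Full matrix | $\gamma=\Omega(d^{1/2})$ | $e^{\Omega(d/\gamma^2)}$ | $d^{O(1)}e^{O(d\log\gamma/\gamma^2)}$ |
| Diagonal matrix | $\gamma=\Omega(d^{1/4})$ | $e^{\Omega(d/\gamma^4)}$ | $d^{O(1)}e^{O(d\log\gamma/\gamma^4)}$ |

The algorithm is farthest-point clustering under the most pessimistic metric consistent with the labels. With randomization and an extra factor $\log n$, the same upper bounds hold when each cluster has its own metric.

We then show that *making* the data well-clusterable is exponentially cheaper than identifying the hidden partition. For fixed $k$ and $\gamma>1$, identification takes $2^{\Theta(d)}$ labels. Given a labeled instance of each cluster, $O(d\log d)$ labels yield a full matrix under which all the data have an RSD within any fixed percentage of $\gamma$. No semidefinite program is solved.

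Section 2 defines the problems. Section 3 presents the recovery algorithms, and Section 4 proves the lower bound and the thresholds. Section 5 treats metric learning, and Section 6 concludes.

## 2. Notations and Preliminary

The following notations are used throughout.

$X\subset\mathbb R^d$: the set of $n$ instances, where $d\ge4$. In statements about running time, all inputs are rational.

$\mathcal M$: the set of all positive semidefinite $d\times d$ matrices (the *full model*) or of the diagonal ones (the *diagonal model*).

$\|u\|_M=\sqrt{u^TMu}$: the length of $u$ under $M\in\mathcal M$.

$\operatorname{diam}_M(P)$: the largest distance between two instances in the same part of a partition $P$.

$\operatorname{split}_M(P)$: the smallest distance between two instances in different parts of $P$.

**Definition 1.** A partition $P$ has *RSD at least $\gamma$ under $M$* if $\operatorname{split}_M(P)>0$ and $\operatorname{split}_M(P)\ge\gamma\operatorname{diam}_M(P)$.

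Except in Section 3.3, the hidden partition $P^*=\{C_1,\dots,C_k\}$, $k\ge2$, has RSD at least $\gamma>1$ under an unknown $M^*\in\mathcal M$. After rescaling,
$$\operatorname{diam}_{M^*}(P^*)\le1,\qquad \operatorname{split}_{M^*}(P^*)\ge\gamma. \tag{1}$$
An algorithm knows $X$, $k$, $\gamma$ and the model. A *query* of $x\in C_i$ returns the label $i$.

**Definition 2.** The *recovery problem* is to output $P^*$. Let $Q(d,k,\gamma)$ be the least $q$ such that a randomized algorithm making at most $q$ queries succeeds with probability at least $2/3$, for every finite $X$ and every such $P^*$.

**Definition 3.** In the *metric learning problem*, we are also given nonempty labeled sets $S_i\subseteq C_i$ and a number $\varepsilon>0$ with $(1-\varepsilon)\gamma>1$. The task is to output $M\in\mathcal M$ and a partition of $X$ into $k$ parts, the $i$th containing $S_i$, that has RSD at least $(1-\varepsilon)\gamma$ under $M$.

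To treat the two models together, put
$$\tau=\gamma\ \text{ in the full model},\qquad \tau=\gamma^2\ \text{ in the diagonal model}.$$
Let $N_j=\binom{d+j-1}{j}$ be the number of monomials of degree $j$ in $d$ variables. Let $m$ be the least positive integer with
$$\tau^{2m}\ge4N_m. \tag{2}$$

**Lemma 4.** *(a) If $\tau\ge2\sqrt d$, then $m=1$ and $N_m=d$.*

*(b) If $\tau\ge2$, then $mN_m\le d^{O(1)}\exp(40d\ln\tau/\tau^2)$.*

*(c) For fixed $\tau>1$, we have $mN_m=2^{O(d)}$.*

*Proof.* Part (a) is immediate. For (b), we may therefore assume $\tau<2\sqrt d$. Let $j=7+\lceil20d/\tau^2\rceil$. Then $e(1+d/j)\le e\tau^2(1/4+1/20)<0.82\tau^2$, and $0.82^7<1/4$. Hence $N_j\le(e(1+d/j))^j\le\tau^{2j}/4$. It follows that $m\le j\le5d+7$ and
$$N_m\le\tau^{2j}\le(4d)^8\exp(40d\ln\tau/\tau^2).$$
For (c), use $N_{cd}\le(e(1+c))^d\le\tau^{2cd}/4$, which holds for a large integer $c$ depending only on $\tau$. □

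## 3. Well-Clusterable Data with an Unknown Metric: Exact Recovery

### 3.1. One Round of Refinement

Let $P$ be a provisional partition of $X$ into at most $k$ parts, which we call *cells*. Let $L$ be a set of queried instances, and fix
$$\theta_0=\lceil2\sqrt d\,\rceil,\qquad \Lambda=4(2\theta_0+1).$$
A matrix $M\in\mathcal M$ is *admissible* if $\operatorname{diam}_M(P)\le\Lambda$ and $\|p-q\|_M\le1$ for all $p,q\in L$ with the same label. Define
$$\rho(x,y)=\sup\{\|x-y\|_M: M\text{ is admissible}\}, \tag{3}$$
and $\rho(x,L)=\min_{y\in L}\rho(x,y)$, with $\rho(x,\emptyset)=\infty$.

In the diagonal model, $\rho(x,y)^2$ is the value of a linear program. In the full model, $\rho(x,y)$ is the supremum of $f^T(x-y)$ over the vectors $f$ for which $ff^T$ is admissible, which is again a linear program. To see this, let $\sigma$ be any seminorm satisfying the admissibility constraints. By the Hahn–Banach theorem, there is an $f$ with $f^T(x-y)=\sigma(x-y)$ and $|f^Tw|\le\sigma(w)$ for all $w$. Then $ff^T$ is admissible. This also shows that, in the full model, $\rho$ dominates every such seminorm.

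> **Algorithm 1:** *Refine*$(P,\theta)$
>
> **Input:** A partition $P$ with at most $k$ cells and a threshold $\theta>0$.
>
> **Output:** A new partition with at most $k$ cells.
>
> 1. Set $L\leftarrow\emptyset$.
> 2. While $\max_x\rho(x,L)\ge\theta$, query a maximizer, add it to $L$, and recompute $\rho$.
> 3. Give each instance outside $L$ the label of its $\rho$-nearest neighbor in $L$.
> 4. Return the partition defined by these labels.

The next lemma combines two known devices. One is the tensor power trick, as used by Alon [12] for ranks and by Barvinok [13] for approximating convex bodies. The other is the determinant potential of optimal design [14]. They appear only in the analysis.

**Lemma 5.** *Let $j\ge1$. Let $h=j$ in either model, or $h=2j$ in the diagonal model. If $\theta^{2h}\ge4N_j$, then Refine makes at most $k^2+4hN_j\ln\Lambda$ queries.*

*Proof.* Let $\phi(w)\in\mathbb R^{N_j}$ list the monomials of degree $j$ in $w_1,\dots,w_d$ if $h=j$, and in $w_1^2,\dots,w_d^2$ if $h=2j$. Thus $\phi$ is homogeneous of degree $h$. For $M\in\mathcal M$ and $u$ with $\|u\|_M>0$, there is a vector $g$ such that
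$$g^T\phi(u)=\|u\|_M^h,\qquad |g^T\phi(w)|\le\|w\|_M^h\quad\text{for all }w. \tag{4}$$
Take the coefficients of the polynomial $w\mapsto(u^TMw/\|u\|_M)^j$ in the first case, and of $w\mapsto(w^TMw)^j$ in the second.

Call a query a *repeat* if an earlier query in this run had the same cell and the same label. At most $k^2$ queries are not repeats. Let $x_1,\dots,x_T$ be the repeats, and assume $T\ge1$. Let $y_t$ be such an earlier query for $x_t$, and put $u_t=x_t-y_t$.

Let $W$ be the set of differences of instances in a common cell, so that $u_t\in W$. Let $V$ be the span of $\phi(W)$, with dimension $r$, where $1\le r\le N_j$. For a finite set $U$ with $\phi(U)\subseteq V$, define
$$D(U)=\max_\pi\ \det\Big(\sum_{w\in U}\pi(w)\phi(w)\phi(w)^T\Big).$$
Here $\pi$ ranges over probability distributions on $U$, and the determinant is taken on $V$. Put $U_t=\Lambda^{-1}W\cup\{u_1,\dots,u_t\}$. Homogeneity and monotonicity of the determinant give
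$$D(U_0)=\Lambda^{-2hr}D(W)>0,\qquad D(U_t)\le D(W). \tag{5}$$

Let $A$ attain $D(U_{t-1})$. It is positive definite on $V$. Let $M$ be admissible at the moment $x_t$ is selected, with $\|u_t\|_M>0$. Every $w\in U_{t-1}$ has $\|w\|_M\le1$. So the vector $g$ of (4) for $u=u_t$, projected onto $V$, satisfies $g^TAg\le1$. By the Cauchy–Schwarz inequality,
$$\phi(u_t)^TA^{-1}\phi(u_t)\ge(g^T\phi(u_t))^2=\|u_t\|_M^{2h}.$$
At that moment $\rho(x_t,y_t)\ge\theta$. Taking the supremum over $M$, the left side is at least $\theta^{2h}\ge4r$.

Now give $u_t$ weight $1/(r+1)$. We obtain
$$D(U_t)\ge\det\frac{rA+\phi(u_t)\phi(u_t)^T}{r+1}\ge\Big(\frac r{r+1}\Big)^r\cdot5\det A\ge\frac5e\,D(U_{t-1}).$$
By (5), $T\ln(5/e)\le2hr\ln\Lambda$. Since $\ln(5/e)>1/2$, the lemma follows. □

**Lemma 6.** *Let $\lambda=\max\{1,\operatorname{diam}_{M^*}(P)/\Lambda\}$, and let $P'$ be returned by Refine$(P,\theta)$. Then $\operatorname{diam}_{M^*}(P')\le\lambda(2\theta+1)$. If $\lambda=1$ and $\theta\le\gamma$, then $P'=P^*$.*

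*Proof.* The matrix $M^*/\lambda^2$ is admissible throughout the run. Hence every instance is at $M^*$-distance less than $\lambda\theta$ from the queried instance whose label it receives. Queried instances with equal labels are at distance at most one, which proves the first claim. For the second, instances at distance less than $\gamma$ lie in the same cluster by (1). □

### 3.2. Removing the Dependence on the Data Size

Starting from one cell, Lemma 6 shrinks the true diameter by a constant factor per round. The initial diameter can be arbitrarily large, so this alone does not bound the number of rounds. However, a large cell diameter is essentially a distance between two hidden clusters. We can therefore use the folklore fact that $k$ points determine fewer than $k$ widely separated distance scales.

**Lemma 7.** *Let $P_0=\{X\}$ and $P_i=\text{Refine}(P_{i-1},\theta_0)$. Then $\operatorname{diam}_{M^*}(P_{k-1})\le\Lambda$. Computing $P_{k-1}$ takes at most $(k-1)(k^2+4d\ln\Lambda)$ queries.*

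*Proof.* The query bound is Lemma 5 with $h=j=1$. Let $\Delta_i=\operatorname{diam}_{M^*}(P_i)$. By Lemma 6,
$$\Delta_{i+1}\le\tfrac14\max\{\Lambda,\Delta_i\}.$$
Suppose that $\Delta_{k-1}>\Lambda$. Then $\Delta_0,\dots,\Delta_{k-1}$ all exceed $\Lambda$, and each is at most a quarter of its predecessor.

For each $i$, choose a pair of instances at distance $\Delta_i$ and join their hidden clusters by an edge. This multigraph has $k$ vertices and $k$ edges, so it has a cycle, possibly a loop or two parallel edges. Let $i$ be the least index on the cycle, and let $J$ be the set of its other indices. Travel between the two instances of pair $i$ along the rest of the cycle. Each passage within a hidden cluster costs at most one, so
$$\Delta_i\le1+\sum_{l\in J}(\Delta_l+1)\le1+2\sum_{l=i+1}^{k-1}\Delta_l\le1+\tfrac23\Delta_i.$$
Thus $\Delta_i\le3<\Lambda$, a contradiction. □

> **Algorithm 2:** *Recover*
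>
> **Input:** $X$, $k$ and $\gamma$.
>
> **Output:** The hidden partition.
>
> 1. Set $P\leftarrow\{X\}$.
> 2. Repeat $k-1$ times: $P\leftarrow\text{Refine}(P,\theta_0)$.
> 3. Return $\text{Refine}(P,\gamma)$.

**Theorem 8.** *In either model and for every $\gamma>1$, Recover returns $P^*$ in deterministic polynomial time, using at most*
$$k^3+4(kd+2mN_m)\ln\Lambda$$
*queries, where $\ln\Lambda=O(\log d)$.*

*Proof.* Correctness follows from Lemmas 7 and 6. By (2), Lemma 5 applies to the last round with $j=m$, taking $h=m$ in the full model and $h=2m$ in the diagonal model. Adding the queries of Lemma 7 gives the bound. Each round has at most $n$ iterations, and each iteration solves at most $n^2$ linear programs of polynomial size. □

The number of queries depends neither on $n$ nor on the precision of the coordinates. In the full model, the theorem holds even if (1) is satisfied only by an arbitrary seminorm. Indeed, Lemmas 6 and 7 use only (1), the triangle inequality, and the domination property noted after (3).

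### 3.3. A Different Metric for Each Cluster

We now weaken (1) to a condition that is implied by the convex hull margin of [10]. The sampling step below is the inference dimension argument of Kane et al. [15].

**Theorem 9.** *Suppose that for each $i$ there is a matrix in $\mathcal M$ under which $C_i$ has diameter at most one and distance at least $\gamma>1$ from $X\setminus C_i$. In the full model, arbitrary seminorms are also allowed. Then a randomized polynomial-time algorithm always returns $P^*$ and makes $O(kmN_m\log d\log n)$ queries in expectation.*

*Proof.* If $\gamma>\theta_0$, replace it by $\theta_0$, which leaves $m=1$. For a set $Z$ of instances with a common label, let $\rho_Z(x,y)$ be the supremum of $\|x-y\|_M$ over the $M\in\mathcal M$ under which $Z$ has diameter at most one. Say that $Z$ *certifies* $x$ if $\rho_Z(x,y)<\gamma$ for some $y\in Z$. In that case $x$ has the label of $Z$. Certification can be tested by linear programming and is preserved when $Z$ grows.

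We claim that every nonempty $Y\subseteq C_i$ is certified by a subset of size at most $s=\lceil1+8mN_m\ln\Lambda\rceil$. Run Refine on the data set $Y$, with one cell and threshold $\gamma$, and let $Z$ be the set it queries. The proof of Lemma 5, with one cell and one label, gives $|Z|\le s$.

Suppose that some $M$ gives $Z$ diameter at most one and gives $Y$ diameter greater than $\Lambda$. Scale $M$ down until $Y$ has diameter exactly $\Lambda$. It is now admissible, so the stopping rule gives $\Lambda\le2\gamma+1$, which is false. Hence $\rho_Z$ equals the final $\rho$ on $Y$, and the claim follows.

The algorithm keeps the set $R$ of instances whose labels are undetermined. If $|R|\le2ks$, it queries all of $R$. Otherwise it queries a uniformly random subset of $R$ of size $2ks$ and removes all instances certified by the label classes of this subset.

By the claim, in any set of $2ks+1$ instances, at most $ks$ are not certified by the others. By symmetry, a random unqueried member of $R$ survives a stage with probability less than $1/2$. Thus $|R|$ halves in expectation, and the expected number of stages is $O(\log n)$. □

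Here a dependence on $n$ is unavoidable. Take the points $(b^j,b^{-j},0,\dots,0)$ for $1\le j\le n$, where $b=\gamma+1$. Every partition into a prefix and a suffix satisfies the hypothesis: use a multiple of the first coordinate for the prefix and of the second for the suffix. Distinguishing these $n-1$ partitions takes $\Omega(\log n)$ queries. The independence of $n$ in Theorem 8 is therefore a consequence of having one metric for all clusters.

## 4. The Lower Bound and the Thresholds

We use standard set systems, obtained from the Gilbert–Varshamov argument and from polynomials as in [16].

**Lemma 10.** *For $0<\xi\le1/2$, there is a family of proper nonempty subsets of $\{1,\dots,d\}$, all of one size $s$ and with pairwise intersections of size at most $\xi s$, whose cardinality is at least*
$$\max\Big\{d,\ 2^{\xi^2d/12},\ (\sqrt d/2)^{\xi\sqrt d/2}\Big\}.$$

*Proof.* Singletons give the first bound. For the others, regard a word of length $s$ over $q$ symbols as an $s$-element subset of an $s\times q$ grid. Intersections then count the positions where two words agree.

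For the second bound, let $q=\lceil2e/\xi\rceil\le6/\xi$. If $d<q$, the first bound already implies the second. Otherwise put $s=\lfloor d/q\rfloor\ge\xi d/12$ and $r=\lfloor\xi s\rfloor+1$. The fraction of words that agree with a given word in at least $r$ positions is at most
$$\binom srq^{-r}\le\Big(\frac{es}{rq}\Big)^r\le2^{-r}.$$
Greedy selection therefore finds at least $2^r\ge2^{\xi^2d/12}$ words.

For the third bound, choose a prime $q\in[\sqrt d/2,\sqrt d]$ and put $s=q$. Take the value tables of all polynomials over $\mathbb F_q$ of degree at most $\lfloor\xi q\rfloor$. There are at least $q^{\xi q}$ of them, and any two agree in at most $\xi q$ positions. □

The next construction hides one exceptional instance among zero-one vectors, as in Bressan et al. [9]. The middle term for the diagonal model is essentially their bound. The full model has a larger exponent, and the last term determines both thresholds.

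**Theorem 11.** *In either model, for all $k\ge2$ and $\gamma>1$,*
$$Q(d,k,\gamma)\ge\frac23\max\Big\{d,\ 2^{d/(108\tau^2)},\ (\sqrt d/2)^{\sqrt d/(6\tau)}\Big\}-1.$$
*This holds even if a labeled instance of every cluster is given in advance.*

*Proof.* Let $\mathcal F$ be the family of Lemma 10 for $\xi=1/(3\tau)$. Write $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator vector of $A$. Let $X$ consist of the vectors $\mathbf 1_A$, $A\in\mathcal F$, and the $k$ labeled instances $j\mathbf 1$, $0\le j<k$. For $A\in\mathcal F$, define the partition $P_A$ by
$$C_1=\{0\}\cup\{\mathbf 1_B:B\ne A\},\qquad C_2=\{\mathbf 1,\mathbf 1_A\},\qquad C_{j+1}=\{j\mathbf 1\}\quad(2\le j<k).$$

(a) *The full model.* Take $M=\mathbf 1_A\mathbf 1_A^T/s^2$. The function $x\mapsto\mathbf 1_A^Tx/s$ maps $C_1$ into $[0,\xi]$ and maps $C_{j+1}$ to $j$ for $j\ge1$. So the RSD of $P_A$ is at least $(1-\xi)/\xi\ge\gamma$.

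(b) *The diagonal model.* Take $M=\operatorname{diag}(\mathbf 1_A)/s$. Squared distances are at most $2\xi$ within $C_1$, zero within the other clusters, and at least $1-\xi$ between clusters. So the squared RSD is at least $(1-\xi)/(2\xi)\ge\gamma^2$.

Now choose $A$ uniformly, and fix the random bits of an algorithm making at most $q$ queries. Consider the run in which every queried indicator vector receives label 1. If $\mathbf 1_A$ is not queried in that run, the actual run is identical to it. Its output is correct for at most one such $A$. The success probability is therefore at most $(q+1)/|\mathcal F|$. □

We can now state the main result.

**Theorem 12.** *Fix $k\ge2$.*

*(a) For $\gamma=\gamma(d)>1$, the number $Q(d,k,\gamma)$ is bounded by a polynomial in $d$ if and only if $\gamma=\Omega(d^{1/2})$ in the full model, and if and only if $\gamma=\Omega(d^{1/4})$ in the diagonal model.*

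*(b) If $\tau\ge2\sqrt d$, then $\Omega(d)\le Q(d,k,\gamma)\le O(d\log d)$.*

*(c) If $\tau\ge2$, then $e^{\Omega(d/\tau^2)}\le Q(d,k,\gamma)\le d^{O(1)}e^{O(d\log\tau/\tau^2)}$.*

*(d) For fixed $\gamma>1$, we have $Q(d,k,\gamma)=2^{\Theta(d)}$ in both models.*

*Proof.* Parts (b), (c) and (d) follow from Lemma 4 and Theorems 8 and 11.

For (a), both conditions say that $\tau=\Omega(\sqrt d)$. If $c\sqrt d\le\tau\le2\sqrt d$ for a constant $c>0$, then $d\ln\tau/\tau^2=O(\log d)$, so (c) gives a polynomial bound for large $d$. Larger $\tau$ is covered by (b). Conversely, if $\tau/\sqrt d\to0$ along a subsequence, the last term of Theorem 11 is $d^{\omega(1)}$ along it. □

## 5. The Metric Learning Problem

Theorem 11 exploits the existence of many partitions with large RSD. In Definition 3, any one of them is acceptable. The obstacle is then computational, and we show that about $d$ labels remove it. This section concerns the full model.

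### 5.1. Making All the Data Well-Clusterable

Put
$$\eta=\varepsilon/2,\qquad a=(1+\eta)^2,\qquad b=\gamma^2/(1+\eta),\qquad \Gamma=k(\Lambda+1).$$
Since $(1+\eta)^{-3}\ge(1-\eta)^4\ge(1-2\eta)^2$, we have
$$b/a\ge(1-\varepsilon)^2\gamma^2>1. \tag{6}$$

For a partition $P$ into cells, let $W$ be the set of differences within cells, and let $V$ be its span, of dimension $r\le d$. In polynomial time, one can find a basis of $V$ contained in $W$ in which every member of $W$ has coordinates in $[-2,2]$. This is the approximate barycentric spanner of Awerbuch and Kleinberg [17]. We write vectors of $V$ in these coordinates.

For a positive definite $r\times r$ matrix $H$, put $\delta(x,y)=(x-y)^TH(x-y)$ if $x-y\in V$, and $\delta(x,y)=\infty$ otherwise. A pair of instances is *violated* if it has equal labels and $\delta>a$, or different labels and $\delta<b$. Let $S=\bigcup_iS_i$.

> **Algorithm 3:** *Learn*
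>
> **Input:** $X$, $k$, $\gamma$, $\varepsilon$ and $S_1,\dots,S_k$.
>
> **Output:** A partition $\widehat P$ and a matrix $H$.
>
> 1. Let $P$ be the partition $P_{k-1}$ of Lemma 7.
> 2. Compute $V$ and its basis, and set $H\leftarrow(d\Gamma^2+1)I$.
> 3. Form $\widehat P$ by giving each instance outside $S$ the label of a $\delta$-nearest member of $S$.
> 4. If $\delta\le a$ within all parts of $\widehat P$ and $\delta\ge b$ between them, return $\widehat P$ and $H$. Otherwise, query a pair $x,y$ that fails this test, and find a violated pair $p,q$ in $S\cup\{x,y\}$.
> 5. If $p,q$ have equal labels and lie in different cells of $P$, merge these cells and go to step 2.
> 6. Otherwise, put $u=p-q$, set $H^{-1}\leftarrow H^{-1}+\beta uu^T$, and go to step 3. Here $\beta$ is positive for equal labels and negative for different labels, and $|\beta|$ is the power of two with $\eta/8<|\beta|\,\delta(p,q)\le\eta/4$.

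The rank-one update and the LogDet potential below come from information-theoretic metric learning [6]. Here the unlabeled data select the constraints, and Lemma 7 bounds the initial potential independently of the data.

**Theorem 13.** *In the full model, the metric learning problem can be solved deterministically with*
$$O\big(k^3+kd\,\varepsilon^{-2}\log(kd/\varepsilon)\big)$$
*queries, in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* (a) *The steps are well defined.* If $\widehat P$ labels both $x$ and $y$ correctly, then $x,y$ is a violated pair. Otherwise, say that $x$ is labeled incorrectly. Its nearest neighbor $s\in S$ has a different label from $x$, while some $s'\in S$ has the same label. Since $\delta(x,s)\le\delta(x,s')$ and $a<b$, one of these two pairs is violated.

In step 6, either $u\in W$ or $\delta(p,q)<b$, so $u$ is a nonzero vector of $V$. The number $\alpha=\beta u^THu$ satisfies $|\alpha|\le1/8$, so $H$ remains positive definite.

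(b) *The number of queries.* There are at most $k-1$ merges. Each joins two cells through a pair at $M^*$-distance at most one. By Lemma 7, every cell therefore has $M^*$-diameter at most $\Gamma$ at all times.

Consider a period between merges. Let $G_0$ be the matrix of the form $M^*$ restricted to $V$, in the chosen basis, and put $G=G_0+\frac{\eta}{4d}I$. The basis lies in $W$, so $\operatorname{tr}G_0\le d\Gamma^2$. Hence the eigenvalues of $G$ lie in $[\eta/(4d),\,d\Gamma^2+1]$. Define
$$\Phi=\operatorname{tr}(GH^{-1})-\ln\det(GH^{-1}).$$
This is the sum of $\mu-\ln\mu$ over the eigenvalues $\mu>0$ of $GH^{-1}$, so $\Phi\ge0$. At the start of the period,
$$\Phi\le d\Big(1+\ln\frac{4d(d\Gamma^2+1)}{\eta}\Big)=O(d\log(kd/\varepsilon)).$$

For an update, put $\kappa=u^TGu/u^THu$. If the labels are equal, then $u\in W$, so the squares of its coordinates sum to at most $4d$. Thus $u^TGu\le1+\eta$, and $\kappa<1/(1+\eta)\le1-\eta/2$. If the labels differ, then $u^TGu\ge\gamma^2$, and $\kappa>1+\eta$. In both cases $\alpha(\kappa-1)\le-|\alpha|\eta/2$.

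Using $\ln(1+\alpha)\ge\alpha-\alpha^2$, the change in $\Phi$ is
$$\alpha\kappa-\ln(1+\alpha)\le\alpha(\kappa-1)+\alpha^2\le-|\alpha|\eta/4\le-\eta^2/32.$$
So each period has $O(d\varepsilon^{-2}\log(kd/\varepsilon))$ updates. Each update or merge costs at most two queries. Adding the queries of Lemma 7 gives the bound.

(c) *The output and the running time.* Let $\Pi$ be the orthogonal projection onto $V$. Define $M$ by
$$\|w\|_M^2=(\Pi w)^TH(\Pi w)+K\|w-\Pi w\|_2^2,$$
where $\Pi w$ is written in the chosen basis in the first term. Take $K$ large enough that the second term is at least $b$ for every difference of instances outside $V$. Then $\widehat P$ has squared diameter at most $a$ and squared split at least $b$ under $M$. By (6), it has the required RSD.

Each update changes $H^{-1}$ by a factor between $7/8$ and $9/8$ in the positive semidefinite order. Hence every $\beta$ has polynomial bit length. So does $H^{-1}$, being its initial value plus polynomially many terms $\beta uu^T$. All steps therefore take polynomial time. □

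### 5.2. Fewer Labels Require Exponential Time

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. Consider systems of equations $z_i+z_j+z_l=1$ over $\{0,1\}$, with repeated variables allowed. The sparsification lemma [18] and the standard linear-size reduction to one-in-three satisfiability [19] give the following consequence of ETH. For some $c_0>0$, solvability of such a system with $v$ variables and $t$ equations cannot be decided in time $O(2^{c_0(v+t)})$.

**Theorem 14.** *Assume ETH. There is a constant $c>0$ such that, for any fixed $\gamma$ and $\varepsilon$ with $(1-\varepsilon)\gamma>1$, no deterministic algorithm solves the metric learning problem in the full model with at most $cd$ queries in time $2^{cd}$ times a polynomial in the input length. This holds even when $k=2$, $|S_1|=|S_2|=1$, $n\le d+1$, and the hidden partition has diameter zero.*

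*Proof.* Given a system, let $d=v+t+1$, and let $e_0,\dots,e_{d-1}$ be the standard basis. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $e_i+e_j+e_l-e_0$, one for each equation. Put $p_i=\Pi e_i$, so that $p_i+p_j+p_l=p_0$ for each equation. Let $X$ consist of $0,p_0,\dots,p_v$ and one point $p_i+p_j$ for each equation. Put $S_1=\{0\}$ and $S_2=\{p_0\}$.

Suppose that $z$ is a solution. The vector $f=(1,z,0,\dots,0)$ satisfies $\Pi f=f$, so $f^Tp_0=1$ and $f^Tx\in\{0,1\}$ for all $x\in X$. Under $ff^T$, the two level sets form a partition with diameter zero and split one. In particular, we may reject the system at once if $p_0=0$.

Conversely, let $\ell:X\to\{0,1\}$ describe a partition with $\ell(0)=0$ and $\ell(p_0)=1$ whose split exceeds its diameter under some $M$. We claim that
$$\ell(x+y)=\ell(x)+\ell(y)\quad\text{whenever }x,\ y,\ x+y\in X. \tag{7}$$
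The pairs $(x+y,x)$ and $(y,0)$ are at equal distances, so either both are separated or neither is. This proves (7) modulo two. The only remaining way for (7) to fail is $\ell(x)=\ell(y)=1$ and $\ell(x+y)=0$. Then $\|x+y\|_M$ and $\|x-y\|_M$ are at most the diameter, while $\|x\|_M$ is at least the split. This contradicts $2\|x\|_M\le\|x+y\|_M+\|x-y\|_M$. Applying (7) twice shows that $z_i=\ell(p_i)$ solves the system.

Now run the supposed algorithm on all of the at most $2^{cd}$ sequences of answers, stopping each run at its time and query limits. Test each resulting assignment $z_i=\ell(p_i)$. If the system has a solution, the run with the true answers produces one. This decides the system in time $2^{2cd}\mathrm{poly}(d)$, which contradicts ETH when $c<c_0/2$. □

## 6. Conclusion

We determined when a few adaptively queried labels suffice to cluster data that an unknown metric makes well-clusterable. For fixed $k$, exact recovery takes polynomially many labels precisely when the RSD is at least of order $d^{1/2}$ for full matrices, or $d^{1/4}$ for diagonal matrices. Learning a full matrix that nearly attains the promised RSD on all the data has no such threshold. For fixed $k$ and $\varepsilon$, it takes $O(d\log d)$ labels, and under ETH this is optimal for deterministic polynomial-time algorithms up to the logarithm.

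Some questions remain. The exponents in Theorem 12(c) differ by a factor $\log\tau$, the same gap that appears in the rank bounds of [12]. We have not optimized the dependence on $k$. Finally, all our algorithms assume correct labels, and it would be useful to know how noise changes the bounds.
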